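# A worst-case cube-root rank barrier for tensor robust principal component analysis via the nuclear over Frobenius norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far a recovery theory based on incoherence can go for the TNF model of Zheng, Lou, Tian and Wang. This model separates a low-rank tensor from sparse errors using the ratio of the tensor nuclear and Frobenius norms. Consider $\mu$-incoherent $n\times n\times n_3$ tensors of tubal rank $r$, corrupted at random locations with rate $\rho$ and random signs. Assume $r\ge2$, $100n_3\le\mu\le n/r$ and $\log^2(nn_3)/n\le\rho\le1/10$. We prove that the worst-case threshold for the true pair to be a local minimizer is $\rho\mu^2r^3\asymp n$, with no logarithmic gap. For fixed $n_3$, $\mu$ and small $\rho$, the model thus tolerates rank $n^{1/3}$, whereas the convex model tolerates $n/\log^2n$. Above the threshold we construct a tensor on which every regularization parameter fails. If $rn_3\ge1024$ and the errors are large enough, all stationary points then have relative error above $1/10$. We also find the dependence on the condition number, and we obtain the threshold of the variant TNF$+$ up to one logarithm. Finally, a single large outlier among the random errors defeats exact recovery by TNF$+$, with high probability, for every tensor of average rank at least $100/\rho$.

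**Keywords** tensor robust principal component analysis · t-SVD · ratio of norms · incoherence · lower bounds

## 1 Introduction

Color images, videos and other multiway data are often close to tensors of low rank. The tensor singular value decomposition (t-SVD) [9] makes this precise through the tubal rank, whose usual convex surrogate is the tensor nuclear norm (TNN).

Tensor robust principal component analysis (TRPCA) seeks to recover a low-rank tensor $\mathcal L_0$ and a sparse tensor $\mathcal E_0$ from their sum $\mathcal X\in\mathbb R^{n\times n\times n_3}$. Extending the matrix theory of Candès et al. [3], Lu et al. [10] studied the TNN model, which minimizes $\|\mathcal L\|_*+\lambda\|\mathcal E\|_1$ subject to $\mathcal X=\mathcal L+\mathcal E$. It recovers incoherent tensors of tubal rank up to order $n/\log^2(nn_3)$ from a small constant fraction of randomly located errors. Neither the singular values of $\mathcal L_0$ nor the magnitudes of the errors enter this guarantee.

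Nonconvex surrogates aim to do better. The ratio $\ell_1/\ell_2$ has been analyzed for sparse vectors by Rahimi et al. [11] and Xu et al. [15]. Zheng et al. [16] carried it over to tensors, and Fan et al. [7] recently replaced its denominator by a Ky Fan norm. These works give sufficient conditions of null space type for local optimality. For TRPCA, Zheng et al. [17] proposed the two models

$$\text{(TNF)}\qquad \min_{\mathcal L,\mathcal E}\ \frac{\|\mathcal L\|_*}{\|\mathcal L\|_F}+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal X=\mathcal L+\mathcal E,\tag{1}$$

$$\text{(TNF+)}\qquad \min_{\mathcal L,\mathcal E}\ \frac{\|\mathcal L\|_*}{\|\mathcal L\|_F}+\lambda\frac{\|\mathcal E\|_1}{\|\mathcal E\|_F}\quad\text{s.t.}\quad \mathcal X=\mathcal L+\mathcal E.\tag{2}$$

Their Theorem 1 asserts that $(\mathcal L_0,\mathcal E_0)$ is a local minimizer of (1) under the incoherence and rank conditions of [10], for $\lambda$ in an explicit interval. They leave open whether these conditions can be relaxed and whether (2) has a recovery theory. Gong et al. [8] recently proved local optimality for a different, factorized formulation of robust PCA. We know of no published lower bound for (1) or (2).

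We show that the assertion of [17] fails throughout its interval, and that no choice of $\lambda$ brings the ratio models close to the convex guarantee. Two effects combine. First, one singular value of size $\sqrt{rn_3}$ above a flat spectrum produces a gradient of spectral norm of order $\sqrt{rn_3}$. For vectors, this extremal profile appears in [15]. Second, the incoherence conditions control only the singular subspaces and the polar factor of $\mathcal L_0$. We place the large gradient on a small block that cancels in the polar factor. Planted blocks also underlie the result of Chen [5] that, without the third incoherence condition, decomposition beyond rank about $\sqrt n$ is as hard as finding a planted clique. Our tensors satisfy all three conditions.

Our contributions, for the parameter ranges (6) and (7) below, are the following.

- We construct incoherent tensors on which TNF fails for every $\lambda$ once $\rho\mu^2r^3/n$ exceeds a constant. If $rn_3\ge1024$ and the errors are large enough, no stationary point is even close to the truth.
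- We prove a matching local recovery guarantee. The two bounds agree up to absolute constants for every bound $\kappa\ge2$ on the condition number.
- We determine the corresponding threshold of TNF$+$ up to one logarithm. We also show that one large outlier defeats TNF$+$ on every tensor of average rank at least $100/\rho$.

Sect. 2 treats TNF and Sect. 3 treats TNF$+$. Sect. 4 works out a matrix example with small constants, and Sect. 5 concludes. The proofs are in the appendices.

## 2 TNF-based TRPCA model and its recovery limit

### 2.1 Notations and preliminary

Let $n\ge2$ and $N=nn_3$. For $\mathcal A\in\mathbb R^{n\times n\times n_3}$, let $\overline{\mathbf A}^{(0)},\dots,\overline{\mathbf A}^{(n_3-1)}$ be the frontal slices of its unnormalized discrete Fourier transform along the third mode. Thus $\overline{\mathbf A}^{(0)}$ is the sum of the frontal slices of $\mathcal A$. The singular values $\sigma$ of all these matrices are called the singular values of $\mathcal A$, and

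$$\|\mathcal A\|=\max\sigma,\qquad \|\mathcal A\|_*=\frac1{n_3}\sum\sigma,\qquad \|\mathcal A\|_F^2=\frac1{n_3}\sum\sigma^2 .$$

The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise, and $\mathcal A_{i::}$ is the $i$-th horizontal slice. The tubal rank is the largest rank of a Fourier slice, and the average rank is the mean of these ranks. Appendix A collects further facts on the t-SVD.

**Definition 1 (incoherence [10, 17])** A nonzero tensor $\mathcal L_0$ of tubal rank $r$ with skinny t-SVD $\mathcal U*\mathcal S*\mathcal V^*$ is $\mu$-incoherent if

$$\max_i\|\mathcal U_{i::}\|_F^2\le\frac{\mu r}N,\qquad \max_j\|\mathcal V_{j::}\|_F^2\le\frac{\mu r}N,\qquad \|\mathcal U*\mathcal V^*\|_\infty\le\frac{\sqrt{\mu r}}N.\tag{3}$$

We write $\mathbb L(r,\mu,\kappa)$ for the set of such tensors whose largest singular value is at most $\kappa$ times the smallest nonzero one. The value $\kappa=\infty$ leaves the spectrum free.

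Since $\|\mathcal U\|_F^2=r$, this normalization forces $\mu\ge n_3$.

**Definition 2 (random corruption)** A tensor $\mathcal E_0$ is a random corruption of rate $\rho$ if the entries of $\operatorname{sgn}(\mathcal E_0)$ are independent and equal $1,-1,0$ with probabilities $\rho/2,\rho/2,1-\rho$.

We always write $\Omega$ for the support of $\mathcal E_0$ and $m=|\Omega|$. Our results are expressed through

$$\varepsilon=\frac{\mu r}N,\qquad d=\rho N,\qquad \chi_L=\min\{\kappa,\sqrt{rn_3}\},\qquad \Phi=\varepsilon^2d\chi_L^2=\frac{\rho\mu^2r^2\chi_L^2}{nn_3}.\tag{4}$$

For $\kappa=\infty$ we have $\Phi=\rho\mu^2r^3/n$.

### 2.2 Stationary points

Substitute $\mathcal E=\mathcal X-\mathcal L$ in either model and call the objective $J(\mathcal L)$. It is defined for $\mathcal L\ne0$, with $\mathcal E\neq0$ also required in (2). A point is *stationary* if all directional derivatives of $J$ there are nonnegative. Every local minimizer is stationary. Put $\alpha=\|\mathcal L\|_*/\|\mathcal L\|_F^2$ and

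$$(\tau,\beta)=(\lambda\|\mathcal L\|_F,\ 0)\ \text{ for TNF},\qquad (\tau,\beta)=\Big(\lambda\frac{\|\mathcal L\|_F}{\|\mathcal E\|_F},\ \frac{\|\mathcal E\|_1}{\|\mathcal E\|_F^2}\Big)\ \text{ for TNF+}.$$

**Lemma 1** *A pair $(\mathcal L,\mathcal E)$ is stationary if and only if there are $\mathcal Q\in\partial\|\mathcal L\|_*$ and $\mathcal F\in\partial\|\mathcal E\|_1$ with*

$$\mathcal Q-\alpha\mathcal L=\tau(\mathcal F-\beta\mathcal E).\tag{5}$$

**Proposition 1** *Suppose $(\mathcal L,\mathcal E)$ is stationary for TNF, where $\mathcal L$ has tubal rank $r$ and $\mathcal E$ has $k\ge1$ nonzero entries. Then*

$$\lambda\|\mathcal L\|_F\le\min\{\sqrt{n/k},\ 1+\sqrt r\}.$$

**Remark 1** Every $\lambda$ in the interval of [17, Theorem 1] satisfies $\lambda\|\mathcal L_0\|_F>2\sqrt{6r}>1+\sqrt r$. For these $\lambda$, the true pair is therefore never a local minimizer when $\mathcal E_0\ne0$. The proof in [17] uses the bound $\lambda\|\mathcal L_0\|_F\|\operatorname{sgn}(\mathcal E_0)\|\le1/4$, which is incompatible with that interval. Theorem 2 below supplies a valid one.

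### 2.3 Lower bound

Throughout, $C=2\cdot10^6$; we have not optimized this constant. The construction requires

$$r\ge2,\qquad 100n_3\le\mu\le n/r,\qquad 2\le\kappa\le\infty.\tag{6}$$

**Theorem 1** *Assume (6), $0<\rho<1$ and $\Phi\ge C$. There is $\mathcal L_0\in\mathbb L(r,\mu,\kappa)$ such that the following hold for every $\mathcal E_0$ with $m\ge\rho n^2n_3/2$ nonzero entries and every $\lambda>0$.*

*(i) The pair $(\mathcal L_0,\mathcal E_0)$ is not stationary for TNF.*

*(ii) If $\chi_L\ge32$ and all nonzero entries of $\mathcal E_0$ have magnitude at least $\|\mathcal L_0\|_F/\sqrt m$, then every stationary point of TNF satisfies*

$$\frac{\|\mathcal L-\mathcal L_0\|_F}{\|\mathcal L_0\|_F}>\frac{\chi_L}{10\sqrt{rn_3}}.$$

*For $\kappa=\infty$ the right-hand side is $1/10$.*

Theorem 1 is deterministic. It covers every support of the stated size and every sign pattern, and $\lambda$ may be tuned with knowledge of the answer.

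For comparison, we recall the theorem of Lu et al. [10]. Let $\mathcal L_0$ satisfy (3). Let $\Omega$ be uniform among the sets of size $m$, and let the signs on $\Omega$ come from a fixed sign tensor. If $r\le a_1N/(\mu\log^2N)$ and $m\le a_2n^2n_3$, then with probability at least $1-a_3N^{-a_4}$ the true pair is the unique minimizer of the TNN model with $\lambda=N^{-1/2}$. Here the $a_i$ are positive absolute constants.

**Corollary 1** *Fix $0<\rho\le\min\{a_2,1\}/2$ and let $n\to\infty$ in one of two regimes:*

*(a) $n_3$ is fixed and $C'n^{1/3}\le r\le c'n/\log^2n$, for suitable $C',c'>0$ depending only on $\rho$;*

*(b) $r=2$ and $5\sqrt{n/\rho}\le n_3\le n/200$.*

*There is $\mathcal L_0\in\mathbb L(r,100n_3,\infty)$ with the following property. Let $\mathcal E_0$ be a random corruption of rate $\rho$ with magnitudes at least $\|\mathcal L_0\|_F/\sqrt m$. With probability tending to one, the TNN model recovers $\mathcal L_0$ exactly, while every stationary point of TNF, for every $\lambda$, has relative error above $1/10$.*

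**Remark 2** Algorithm 1 of [17] is initialized at the TNN solution and seeks a critical point of an augmented Lagrangian. Eliminating the auxiliary variable and the multipliers from the critical point equations gives (5). In Corollary 1, the algorithm thus starts at the exact answer, and any critical point it reaches has relative error above $1/10$.

### 2.4 Recovery guarantee

The matching positive result holds for

$$\frac{\log^2N}{n}\le\rho\le\frac1{10}.\tag{7}$$

**Theorem 2** *There are absolute constants $c,c_1>0$ with the following property. Assume (7), $1\le\kappa\le\infty$ and $\Phi\le c$. Fix $\mathcal L_0\in\mathbb L(r,\mu,\kappa)$, and let $\mathcal E_0$ be a random corruption of rate $\rho$ with arbitrary magnitudes. With probability at least $1-N^{-2}$, the pair $(\mathcal L_0,\mathcal E_0)$ is a strict local minimizer of TNF for all $\lambda$ in the nonempty interval*

$$48\,\varepsilon\chi_L\le\lambda\|\mathcal L_0\|_F\le c_1/\sqrt d.$$

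Under (6) and (7), Theorems 1 and 2 place the worst-case threshold at $\Phi\asymp1$. For fixed $n_3$, $\mu$ and $\rho$, the largest guaranteed rank has order $n^{1/3}$ when the spectrum is free, and order $n^{1/2}$ for any fixed finite $\kappa\ge2$.

Both ends of the interval have the right order. Proposition 1 shows this for the upper end and every $\mathcal L_0$. Inequality (14) below shows it for the lower end and the tensor of Theorem 1. The proof of Theorem 2 does not use the third condition in (3).

## 3 The TNF+ variant

### 3.1 Lower bound and recovery guarantee

For TNF$+$, equation (5) involves the magnitudes of the errors. A *magnitude rule with dynamic range $D$* assigns positive magnitudes to the entries of $\Omega$, as a function of $\Omega$ alone, so that the largest is at most $D$ times the smallest. We allow $D=\infty$ and set

$$\chi_E=\min\{D,\sqrt n\}.$$

**Theorem 3** *Let $\mathcal E_0$ be a random corruption of rate $\rho$.*

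*(i) Assume (6), $D\ge2$ and $\Phi\chi_E^2\ge C$. There are $\mathcal L_0\in\mathbb L(r,\mu,\kappa)$ and a magnitude rule with dynamic range $D$ such that, with probability at least $1-3e^{-d/8}$, the true pair is not stationary for TNF$+$ for any $\lambda>0$.*

*(ii) Assume (7), $\kappa,D\ge1$ and $\Phi\chi_E^2\log N\le c$. Fix $\mathcal L_0\in\mathbb L(r,\mu,\kappa)$ and a magnitude rule with dynamic range $D$. With probability at least $1-N^{-2}$, the true pair is a strict local minimizer of TNF$+$ for all $\lambda$ in the nonempty interval*

$$48\,\varepsilon\chi_L\le\lambda\frac{\|\mathcal L_0\|_F}{\|\mathcal E_0\|_F}\le\frac{c_1}{\chi_E\sqrt{d\log N}}.$$

For fixed $D\ge2$, the two ratio models have the same threshold up to the logarithm. For $\kappa=D=\infty$ we have $\Phi\chi_E^2=\rho\mu^2r^3$, so the second ratio costs a further factor of $n$.

### 3.2 A single large outlier

At a constant corruption rate, the failure of TNF$+$ needs no special low-rank tensor.

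**Theorem 4** *Let $\mathcal L_0$ be any tensor of average rank $\bar r\ge100/\rho$, and let $\mathcal E_0$ be a random corruption of rate $\rho$. With probability at least $1-2e^{-d/8}$, some position in $\Omega$ has the following property. If the error there has magnitude $\sqrt m$ and all other errors have magnitude $1$, then $(\mathcal L_0,\mathcal E_0)$ is not stationary for TNF$+$ for any $\lambda>0$.*

Hence no assumption on $\mathcal L_0$ can make TNF$+$ exactly robust to errors of arbitrary magnitude at average rank $100/\rho$ or more.

## 4 An explicit example

The mechanism is already visible for matrices ($n_3=1$) with the best possible incoherence. Let $r\ge4$ be a power of two dividing $n$. Let $\mathbf H$ be the Sylvester–Hadamard matrix of order $r$ divided by $\sqrt r$, so that $\mathbf H$ is symmetric and orthogonal. Let the columns of $\mathbf B\in\mathbb R^{n\times r}$ be the normalized indicators of $r$ disjoint sets of size $n/r$. Define

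$$\mathbf w=\frac{\mathbf e_1+\mathbf H\mathbf e_1}{\|\mathbf e_1+\mathbf H\mathbf e_1\|_2},\qquad \mathbf L_0=\mathbf B(\mathbf H+\sqrt r\,\mathbf w\mathbf w^\top)\mathbf B^\top .$$

Since $\mathbf H\mathbf w=\mathbf w$, the nonzero singular values are $1+\sqrt r,1,\dots,1$, and the polar factor is $\mathbf B\mathbf H\mathbf B^\top$. Thus (3) holds with $\mu=1$, and $\alpha=1/2$.

Let $\mathbf b$ be the first column of $\mathbf B$. As $w_1^2=(1+r^{-1/2})/2$, every $\mathbf Q\in\partial\|\mathbf L_0\|_*$ satisfies

$$\mathbf b^\top(\mathbf Q-\alpha\mathbf L_0)\mathbf b=\frac1{2\sqrt r}-\frac{\sqrt r+1}4\le-\frac{\sqrt r}4 .$$

Because $\|\mathbf b\mathbf b^\top\|_1=n/r$, equation (5) for TNF forces $\tau\ge r^{3/2}/(4n)$. Proposition 1 forces $\tau\le\sqrt{n/m}$. No $\lambda$ makes the truth stationary once $m>16n^3/r^3$. For $n=1024$ and $r=64$, this happens whenever more than $6.25\%$ of the entries are corrupted.

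## 5 Conclusions

In the ranges (6) and (7), we found the worst-case threshold for local recovery by TNF up to absolute constants, and that of TNF$+$ up to one logarithm. For fixed $n_3$, $\mu$ and small $\rho$, the admissible rank is polynomially smaller than for the convex model. Theorems 1 and 3(i) concern specially built tensors, and Theorem 4 concerns errors of very unequal size. They are consistent with the favorable experiments in [17], whose synthetic data have Gaussian factors and errors of equal magnitude. It remains to close the logarithmic gap in Theorem 3 and to extend the guarantees to corruption rates above $1/10$.

## Appendix A Relevant concepts on t-SVD

We identify a tensor $\mathcal A$ with the $N\times N$ block circulant matrix $\operatorname{bcirc}(\mathcal A)$ formed from its frontal slices [9]. The t-product, the transpose and the entrywise product $\circ$ become the corresponding matrix operations, and the singular values agree. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_*$ keep their tensor normalization when applied to tensors.

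A *row* or *column* of $\mathcal A$ means one of $\operatorname{bcirc}(\mathcal A)$. Each row lists the entries of one horizontal slice, and each column those of one lateral slice. Let $\|\mathcal A\|_{\infty,2}$ be the largest Euclidean norm of a row or column. Then

$$\|\mathcal A\|_\infty\le\|\mathcal A\|_{\infty,2}\le\|\mathcal A\|,\qquad \|\mathcal A\|_F^2\le n\|\mathcal A\|^2.\tag{8}$$

Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto the column and row spaces of $\mathcal L_0$. Let $\mathcal Q_0$ be its polar factor, obtained by replacing each nonzero singular value by $1$. All three are block circulant, because they are polynomials in $\mathcal L_0$ and $\mathcal L_0^*$. The ranges of $\Pi_1,\Pi_2$ lie in those of $\mathcal U,\mathcal V$, so (3) gives

$$\|\Pi_1\|_{\infty,2}\le\sqrt\varepsilon,\qquad\|\Pi_2\|_{\infty,2}\le\sqrt\varepsilon.\tag{9}$$

Put $\mathcal P_{T^\perp}\mathcal A=(I-\Pi_1)\mathcal A(I-\Pi_2)$ and $\mathcal P_T\mathcal A=\mathcal A-\mathcal P_{T^\perp}\mathcal A$, and let $T$ be the range of $\mathcal P_T$. By the matrix formula [14], the derivative of $\|\cdot\|_*$ at $\mathcal L_0$ in direction $\mathcal Z$ is $\langle\mathcal Q_0,\mathcal Z\rangle+\|\mathcal P_{T^\perp}\mathcal Z\|_*$. Equivalently,

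$$\partial\|\mathcal L_0\|_*=\{\mathcal Q_0+\mathcal W:\ \Pi_1\mathcal W=0,\ \mathcal W\Pi_2=0,\ \|\mathcal W\|\le1\}.\tag{10}$$

With $\alpha,\beta$ evaluated at the true pair, define

$$\mathcal G=\mathcal Q_0-\alpha\mathcal L_0,\qquad \mathcal K=\operatorname{sgn}(\mathcal E_0)-\beta\mathcal E_0 .$$

## Appendix B Proofs of the lower bounds

### B.1 Stationary points

*Proof of Lemma 1.* The quotient rule gives

$$\|\mathcal L\|_F\,J'(\mathcal L;\mathcal Z)=\max_{\mathcal Q\in\partial\|\mathcal L\|_*,\ \mathcal F\in\partial\|\mathcal E\|_1}\langle\mathcal Q-\alpha\mathcal L-\tau(\mathcal F-\beta\mathcal E),\ \mathcal Z\rangle.\tag{11}$$

This is the support function of a compact convex set. It is nonnegative exactly when that set contains zero. ∎

Subgradients satisfy $\|\mathcal Q\|\le1$, $\langle\mathcal Q,\mathcal L\rangle=\|\mathcal L\|_*$ and $\langle\mathcal F,\mathcal E\rangle=\|\mathcal E\|_1$. Expanding the squares and using (8), we obtain

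$$\|\mathcal Q-\alpha\mathcal L\|_F^2=\|\mathcal Q\|_F^2-\alpha^2\|\mathcal L\|_F^2\le n,\qquad \|\mathcal F-\beta\mathcal E\|_F\le\|\mathcal F\|_F.\tag{12}$$

*Proof of Proposition 1.* Here $\beta=0$, and $\mathcal F$ has at least $k$ entries of modulus one. So (5) and (12) give $\tau^2k\le n$. Reading (5) at one such entry gives $\tau\le1+\alpha\|\mathcal L\|_F$. Finally, $\alpha\|\mathcal L\|_F=\|\mathcal L\|_*/\|\mathcal L\|_F\le\sqrt r$ by the Cauchy–Schwarz inequality. ∎

### B.2 The construction of tensor $\mathcal L_0$

Assume (6), and put

$$R=rn_3,\qquad t=\chi_L/2,\qquad q=\lfloor n/2\rfloor,\qquad b=\lfloor n/(4r)\rfloor,\qquad s=\lceil4n/(\mu r)\rceil .$$

Since $n\ge\mu r\ge100r\ge200$, we have $q\ge2n/5$, $b\ge n/(5r)$, $2rb\le q$ and $s\le5n/(\mu r)\le n/40$. We use four ingredients.

1. The columns of $\mathbf B_1,\mathbf B_2\in\mathbb R^{n\times r}$ are the normalized indicators of $2r$ disjoint subsets of $\{1,\dots,q\}$, each of size $b$.
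2. The matrix $\mathbf A\in\mathbb R^{n\times r}$ consists of $r$ columns of the orthogonal discrete cosine matrix of order $q$, padded with zeros. Its entries have modulus at most $\sqrt{2/q}$.
3. The vector $\mathbf u$ is the normalized indicator of $\{q+1,\dots,q+s\}$, and $\mathbf v$ is that of $\{q+s+1,\dots,n\}$. The latter set has at least $n/4\ge s$ elements.
4. The real sequences $x,y$ are defined by $x_k+\mathrm iy_k=z_k=n_3^{-1/2}\exp(\mathrm i\pi k(k+n_3)/n_3)$. This is a chirp of the kind used in [6].

The sequence $z$ has period $n_3$. Summing a geometric series shows that its periodic autocorrelation is $1$ at lag zero and $0$ at all other lags. Hence $|\hat z_j|=1$ for every $j$, and

$$|\hat x_j|^2+|\hat y_j|^2=\tfrac12(|\hat z_j|^2+|\hat z_{-j}|^2)=1.$$

So $\mathbf W_j=\hat x_j\mathbf B_1+\hat y_j\mathbf B_2$ has orthonormal columns.

For $j\ne0$, let the $j$-th Fourier slices of $\mathcal U,\mathcal S,\mathcal V$ be $\mathbf W_j,\mathbf I,\mathbf A$. For $j=0$, take the same matrices with three changes:

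- the first two columns of $\mathbf W_0$ become $(\mathbf u+\mathbf v)/\sqrt2$ and $(\mathbf u-\mathbf v)/\sqrt2$;
- the first two columns of $\mathbf A$ become $(\mathbf u+\mathbf v)/\sqrt2$ and $(\mathbf v-\mathbf u)/\sqrt2$;
- the first diagonal entry of $\mathbf I$ becomes $1+t$.

The slices are conjugate symmetric, so the tensors are real. Set $\mathcal L_0=\mathcal U*\mathcal S*\mathcal V^*$. Its polar factor is $\mathcal Q_0=\mathcal U*\mathcal V^*$.

Both tensors are block diagonal for the split of the indices at $q$. On the lower block, only the zeroth Fourier slices are nonzero. They equal

$$\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top\ \text{ for }\mathcal Q_0,\qquad \mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top+\tfrac t2(\mathbf u+\mathbf v)(\mathbf u+\mathbf v)^\top\ \text{ for }\mathcal L_0 .$$

The concentrated term $\mathbf u\mathbf u^\top$ thus appears in $\mathcal L_0$ and is absent from $\mathcal Q_0$.

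**Lemma 2** *We have $\mathcal L_0\in\mathbb L(r,\mu,\kappa)$.*

*Proof.* Every Fourier slice has rank $r$, and the condition number is $1+t\le1+\kappa/2\le\kappa$.

By Parseval's identity, $\|\mathcal U_{i::}\|_F^2$ is the mean squared norm of the $i$-th rows of the Fourier slices, and likewise for $\mathcal V$. For $i\le q$ these means are at most $\max\{1/b,2r/q\}\le5r/n\le\varepsilon$. For $i>q$ they are at most $1/(sn_3)\le\varepsilon$.

The entries of $\mathcal Q_0$ in the lower block are at most $n_3^{-1}(sn/4)^{-1/2}\le\sqrt{\mu r}/N$ in modulus. In the upper block, the $k$-th frontal slice is

$$(x_k\mathbf B_1+y_k\mathbf B_2)\mathbf A^\top-n_3^{-1}\mathbf W_0'\mathbf A'^\top,$$

where a prime keeps the first two columns of the unmodified matrix. Each left factor has at most one nonzero entry per row. The entries therefore have modulus at most

$$(n_3^{-1/2}+n_3^{-1})\sqrt{2/(bq)}\le10\sqrt{rn_3}/N\le\sqrt{\mu r}/N.\qquad∎$$

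**Lemma 3** *Suppose (5) holds at $(\mathcal L,\mathcal E)$, and the entries of $\mathcal F-\beta\mathcal E$ in the horizontal slices $i>q$ have modulus at most $1$. Then*

$$\tau\ge\frac\varepsilon5\,\big|\mathbf u^\top(\overline{\mathbf Q}^{(0)}-\alpha\overline{\mathbf L}^{(0)})\mathbf u\big|.\tag{13}$$

*If $\mathcal L=\mathcal L_0$, then*

$$\tau\ge\varepsilon\chi_L/40.\tag{14}$$

*Proof.* Pair (5) with the tensor whose frontal slices all equal $\mathbf u\mathbf u^\top$. Its $\ell_1$ norm is $sn_3\le5/\varepsilon$, which gives (13).

Let $\mathcal L=\mathcal L_0$. The vector $\mathbf u$ lies in the column space of the zeroth Fourier slice, so (10) gives $\mathbf u^\top\overline{\mathbf Q}^{(0)}\mathbf u=0$. Also $\mathbf u^\top\overline{\mathbf L}^{(0)}\mathbf u=t/2$. Since $t^2\le R$, we have $\alpha=(R+t)/(R+2t+t^2)\in[\tfrac12,1]$. Hence $\tau\ge\varepsilon t/20$. ∎

### B.3 Proofs for TNF

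*Proof of Theorem 1.* Here $\beta=0$, so Lemma 3 applies at every stationary point. Recall that $m\ge nd/2$.

(i) If the true pair were stationary, Proposition 1 and (14) would give $\varepsilon^2\chi_L^2/1600\le\tau^2\le2/d$. Then $\Phi\le3200$, a contradiction.

(ii) Suppose $\mathcal L$ is stationary with relative error at most $\chi_L/(10\sqrt R)\le1/10$. We have $\sqrt R\ge32$ and $16\le t\le\sqrt R/2$. Consequently

$$\sqrt{n_3}\|\mathcal L_0\|_F=\sqrt{R+2t+t^2}\le1.15\sqrt R,\qquad \delta:=\sqrt{n_3}\|\mathcal L-\mathcal L_0\|_F\le\frac t4\le\frac{\sqrt R}8 .$$

It follows that

$$n_3\|\mathcal L\|_*\ge n_3\langle\mathcal Q_0,\mathcal L\rangle\ge R+t-\sqrt R\,\delta\ge\tfrac78R,\qquad n_3\|\mathcal L\|_F^2\le(1.275)^2R\le\tfrac74R.$$

So $\alpha\ge1/2$ at $\mathcal L$. Moreover, $\mathbf u^\top\overline{\mathbf L}^{(0)}\mathbf u\ge t/2-\delta\ge t/4$ and $\|\mathcal Q\|\le1$. Now (13) yields

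$$\tau\ge\frac\varepsilon5\Big(\frac t8-1\Big)\ge\frac{\varepsilon t}{80}=\frac{\varepsilon\chi_L}{160}.$$

An entry of $\mathcal E=\mathcal E_0-(\mathcal L-\mathcal L_0)$ in $\Omega$ can vanish only if $\mathcal L-\mathcal L_0$ has modulus at least $\|\mathcal L_0\|_F/\sqrt m$ there. This happens at no more than $m/100$ positions. So $\mathcal E$ has at least $m/2\ge nd/4$ nonzero entries, and Proposition 1 gives $\tau^2\le4/d$. Hence $\Phi\le4\cdot160^2<C$, a contradiction. ∎

*Proof of Corollary 1.* Take $\mu=100n_3$ and $\kappa=\infty$, so that $\Phi=10^4\rho n_3^2r^3/n$. Choose $C'$ large and $c'$ small. In both regimes, for large $n$, we have (6), $\Phi\ge C$, $rn_3\ge1024$ and $r\le a_1N/(\mu\log^2N)$. With probability tending to one, $\rho/2\le m/(n^2n_3)\le2\rho$.

Generate the signs from a full random sign tensor independent of $\Omega$. Given that tensor and $m$, the set $\Omega$ is uniform. The theorem of Lu et al. and Theorem 1(ii) now apply. ∎

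### B.4 Proofs for TNF+

*Proof of Theorem 3(i).* Use $\mathcal L_0$ from Sect. B.2. Give magnitude $\chi_E\ge2$ to the $m_1$ errors in the first horizontal slice, and magnitude $1$ to the other $m_2$ errors. By Chernoff's inequality, with probability at least $1-3e^{-d/8}$,

$$d/2\le m_1\le2d,\qquad m_2\ge nd/2 .$$

On this event, $m_1\chi_E^2\le4m_2$. Thus

$$\beta=\frac{m_2+m_1\chi_E}{m_2+m_1\chi_E^2}\le1,\qquad \beta\chi_E-1=\frac{m_2(\chi_E-1)}{m_2+m_1\chi_E^2}\ge\frac{\chi_E}{10}.$$

Suppose (5) holds at the true pair. Outside the first horizontal slice, the entries of $\mathcal F-\beta\mathcal E_0$ have modulus at most $1$, so (14) holds.

The first horizontal slices of $\mathcal L_0$ and $\mathcal Q_0$ agree, and $\alpha\le1$. By (8), that slice of $\mathcal Q-\alpha\mathcal L_0$ has Frobenius norm at most $2$. Comparing with the right side of (5) gives $\tau(\chi_E/10)\sqrt{d/2}\le2$. Together with (14), this gives $\Phi\chi_E^2\le800\cdot1600<C$, a contradiction. ∎

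*Proof of Theorem 4.* At least $n/2$ indices $i$ satisfy $\|\mathcal G_{i::}\|_F^2\le2\|\mathcal G\|_F^2/n$. Since $\|\Pi_2\|_F^2=\bar r$, some index $j$ satisfies $\|(\Pi_2)_{j::}\|_F^2\ge\bar r/n$. These indices depend only on $\mathcal L_0$, and they give at least $N/2$ positions $(i,j,k)$. With probability at least $1-e^{-d/2}-e^{-nd/8}$, one of these positions lies in $\Omega$ and $m\ge nd/2$. Place the large error there. Then

$$\beta=\frac{m-1+\sqrt m}{2m-1}\in[\tfrac12,1].$$

Suppose (5) holds, and put $\mathcal M=\mathcal F-\beta\mathcal E_0$. Multiplying (5) on the right by $\Pi_2$ and using (10) gives $\mathcal G=\tau\mathcal M\Pi_2$. By (12), $\|\mathcal G\|_F^2\le\tau^2nN$. Hence a row $\mathbf y$ of $\mathcal M$ belonging to slice $i$ satisfies

$$\|\mathbf y\Pi_2\|_2=\|\mathcal G_{i::}\|_F/\tau\le\sqrt{2N}.$$

The entry of $\mathbf y$ at the large error has modulus at least $\sqrt m/2-1$. It multiplies a row of $\Pi_2$ of norm at least $\sqrt{\bar r/n}$. All other entries of $\mathbf y$ have modulus at most $1$. Therefore

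$$(\sqrt m/2-1)\sqrt{\bar r/n}\le\sqrt{2N}+\sqrt N .$$

Since $\bar r\le n$, this implies $m\bar r/(4n)\le(2+\sqrt2)^2N$. With $m\ge\rho nN/2$ we obtain $\rho\bar r\le8(2+\sqrt2)^2<100$, a contradiction. ∎

## Appendix C Proof of the recovery guarantees

We prove Theorem 2 and Theorem 3(ii) together. As in [3, 4], we build a dual certificate by inverting an operator close to the identity. The use of row and column norms follows [5], and the use of the spectral gap of the support follows [1].

### C.1 Preliminary lemmas

**Lemma 4 [2, Theorem 6.10]** *If $g$ is a convex $\Lambda$-Lipschitz function of independent variables in $[-1,1]$, then $\mathbb P(g>\mathbb Eg+h)\le e^{-h^2/(8\Lambda^2)}$ for $h>0$. In particular, $g\le\mathbb Eg+6\Lambda\sqrt{\log N}$ except with probability $N^{-4}$.*

**Lemma 5 [12]** *For a real matrix with i.i.d. mean-zero entries, the expected spectral norm is at most an absolute constant times the expected largest Euclidean norm of a row or column.*

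**Lemma 6 [13, Corollary 4.2]** *Let $\mathbf M_k$ be fixed $N\times N$ matrices with $\|\sum\mathbf M_k\mathbf M_k^\top\|\le\nu^2$ and $\|\sum\mathbf M_k^\top\mathbf M_k\|\le\nu^2$. For independent uniform signs $\xi_k$, we have $\mathbb P(\|\sum\xi_k\mathbf M_k\|>h)\le2Ne^{-h^2/(2\nu^2)}$.*

### C.2 A sufficient condition for local optimality

**Lemma 7** *Suppose no nonzero tensor in $T$ is supported on $\Omega$. Suppose also that some $\mathcal Y$ vanishing on $\Omega$ satisfies*

$$\mathcal P_T(\mathcal Y+\tau\mathcal K)=\mathcal G,\qquad \|\mathcal P_{T^\perp}(\mathcal Y+\tau\mathcal K)\|\le\tfrac12,\qquad \|\mathcal Y\|_\infty\le\tfrac\tau2.\tag{15}$$

*Then the true pair is a strict local minimizer.*

*Proof.* Let $\mathcal P_{\Omega^c}$ set the entries in $\Omega$ to zero. By (15), $\mathcal G-\tau\mathcal K=\mathcal Y-\mathcal P_{T^\perp}(\mathcal Y+\tau\mathcal K)$. So (10) and (11) give

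$$\begin{aligned}\|\mathcal L_0\|_FJ'(\mathcal L_0;\mathcal Z)&=\langle\mathcal G-\tau\mathcal K,\mathcal Z\rangle+\|\mathcal P_{T^\perp}\mathcal Z\|_*+\tau\|\mathcal P_{\Omega^c}\mathcal Z\|_1\\&\ge\tfrac12\|\mathcal P_{T^\perp}\mathcal Z\|_*+\tfrac\tau2\|\mathcal P_{\Omega^c}\mathcal Z\|_1 .\end{aligned}$$

This is positive for $\mathcal Z\ne0$.

Suppose that $\mathcal L_k\to\mathcal L_0$ with $\mathcal L_k\ne\mathcal L_0$ and $J(\mathcal L_k)\le J(\mathcal L_0)$. A subsequence of the normalized differences converges to a unit tensor $\mathcal Z$. Since $J$ is locally Lipschitz, $J'(\mathcal L_0;\mathcal Z)\le0$, a contradiction. ∎

### C.3 The construction of tensor $\mathcal Y$

Let $\Delta=(\mathbf 1_\Omega-\rho)/(1-\rho)$, where $\mathbf 1_\Omega$ is the indicator tensor of $\Omega$. With $a$ running over the $N$ row or column indices, define

$$\eta=\max_a\max\{\|\operatorname{diag}(\Delta_{a:})\Pi_2\|,\ \|\Pi_1\operatorname{diag}(\Delta_{:a})\|\},$$

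$$\omega(\mathcal A)=\max_a\max\{\|\mathcal A_{a:}\Pi_2\|_2,\ \|\Pi_1\mathcal A_{:a}\|_2\}.$$

**Lemma 8** *Let $\mathcal L_0\in\mathbb L(r,\mu,\kappa)$ and $\rho\le1/10$. The hypotheses of Lemma 7 hold if*

$$6\varepsilon\|\Delta\|+\eta\le\tfrac12,\qquad 2\varepsilon\|\mathcal K\|+\sqrt\varepsilon\,\omega(\mathcal K)\le\tfrac1{48},\tag{16}$$

$$48\varepsilon\chi_L\le\tau\le\frac1{2(\|\mathcal K\|+\|\Delta\|)}.\tag{17}$$

*Proof.* Equip $T$ with the norm

$$\|\mathcal W\|_T=\max\{\|\mathcal W\|,\ \|\mathcal W\|_{\infty,2}/\sqrt\varepsilon\}.$$

*Step 1: basic estimates.* Suppose the rows of matrices $\mathbf M_1,\mathbf M_2$ have norms at most $h_1,h_2$. The entries of $\mathbf M_1\mathbf M_2^\top$ then have modulus at most $h_1h_2$. For unit vectors $\mathbf x,\mathbf y$,

$$\mathbf x^\top\big(\Delta\circ(\mathbf M_1\mathbf M_2^\top)\big)\mathbf y=\operatorname{Tr}\big(\mathbf M_1^\top\operatorname{diag}(\mathbf x)\,\Delta\operatorname{diag}(\mathbf y)\mathbf M_2\big)\le\|\Delta\|h_1h_2 .$$

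Every $\mathcal W\in T$ equals $\Pi_1\mathcal W+\mathcal W\Pi_2-(\Pi_1\mathcal W)\Pi_2$. By (9), each term is such a product with $h_1h_2\le\varepsilon\|\mathcal W\|_T$. Hence

$$\|\mathcal W\|_\infty\le3\varepsilon\|\mathcal W\|_T,\qquad \|\Delta\circ\mathcal W\|\le3\varepsilon\|\Delta\|\|\mathcal W\|_T.\tag{18}$$

For any $\mathcal A$ we have $\mathcal P_T\mathcal A=\mathcal A\Pi_2+\Pi_1\mathcal A(I-\Pi_2)$. Its spectral norm is at most $2\|\mathcal A\|$, and its rows have norm at most $\omega(\mathcal A)+\sqrt\varepsilon\|\mathcal A\|$. By symmetry the same bound holds for its columns, so

$$\|\mathcal P_T\mathcal A\|_T\le2\|\mathcal A\|+\omega(\mathcal A)/\sqrt\varepsilon.\tag{19}$$

*Step 2: a contraction.* Define $\Psi\mathcal W=\mathcal P_T(\Delta\circ\mathcal W)$ on $T$. Row $a$ of $\Delta\circ\mathcal W$ is $\mathcal W_{a:}\operatorname{diag}(\Delta_{a:})$, and similarly for columns. Thus $\omega(\Delta\circ\mathcal W)\le\eta\sqrt\varepsilon\|\mathcal W\|_T$. Now (16), (18) and (19) give

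$$\|\Psi\mathcal W\|_T\le(6\varepsilon\|\Delta\|+\eta)\|\mathcal W\|_T\le\tfrac12\|\mathcal W\|_T .$$

Since $\Delta=1$ on $\Omega$, a tensor in $T$ supported on $\Omega$ is fixed by $\Psi$. It is therefore zero.

*Step 3: the size of $\mathcal G$.* The nonzero singular values of $\mathcal G$ are among the numbers $|1-\alpha\sigma|$, where $\sigma$ runs over the at most $rn_3$ nonzero singular values of $\mathcal L_0$. Since $\alpha=\sum\sigma/\sum\sigma^2$, we have $\alpha\sigma\in[1/\kappa,\kappa]$ and $\sum(1-\alpha\sigma)^2\le rn_3$. So $\|\mathcal G\|\le\chi_L$. As $\mathcal G=\Pi_1\mathcal G\Pi_2$, (9) gives $\|\mathcal G\|_T\le\chi_L$.

*Step 4: the certificate.* Set

$$\mathcal W=(I-\Psi)^{-1}(\mathcal G-\tau\mathcal P_T\mathcal K),\qquad \mathcal Y=\mathcal W-\Delta\circ\mathcal W=\frac{\mathcal P_{\Omega^c}\mathcal W}{1-\rho}.$$

Then $\mathcal Y$ vanishes on $\Omega$ and $\mathcal P_T\mathcal Y=\mathcal G-\tau\mathcal P_T\mathcal K$. By (16), (17) and (19),

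$$\varepsilon\|\mathcal W\|_T\le2(\varepsilon\chi_L+\tau/48)\le\tau/12 .$$

So (18) gives $\|\mathcal Y\|_\infty\le\tau/(4(1-\rho))\le\tau/2$. Finally, $\mathcal P_{T^\perp}\mathcal W=0$ and (18) give

$$\|\mathcal P_{T^\perp}(\mathcal Y+\tau\mathcal K)\|\le\|\Delta\circ\mathcal W\|+\tau\|\mathcal K\|\le\tau\big(\tfrac14\|\Delta\|+\|\mathcal K\|\big)\le\tfrac12.\qquad∎$$

### C.4 Proof of Theorem 2 and Theorem 3(ii)

Condition (7) and $n\ge2$ imply $N\ge11$ and $d\ge n_3\log^2N$. Under the hypotheses of either theorem,

$$\varepsilon\log N\le\varepsilon\sqrt d\le\sqrt c .$$

We verify (16) and (17).

*Spectral norms.* Let $\mathcal A$ be $\mathbf 1_\Omega-\rho$ or $\operatorname{sgn}(\mathcal E_0)$. Its entries are i.i.d. and centered, lie in $[-1,1]$, and have variance at most $\rho$. Let $\mathbf M$ be the real or imaginary part of one Fourier slice. Its entries are i.i.d. and centered, with variance at most $\rho n_3$. The linear map $\mathcal A\mapsto\mathbf M$ is $\sqrt{n_3}$-Lipschitz in the Frobenius norms.

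Each row or column norm of $\mathbf M$ has mean at most $\sqrt d$. Integrating the tail bound of Lemma 4 shows that the largest of these $2n$ norms has mean $O(\sqrt d+\sqrt{n_3\log N})=O(\sqrt d)$. Lemma 5 then gives $\mathbb E\|\mathbf M\|=O(\sqrt d)$.

Apply Lemma 4 to $\|\mathbf M\|$ for all $4n_3$ such matrices. Except with probability $4N^{-3}$,

$$\|\Delta\|\le C_1\sqrt d,\qquad\|\operatorname{sgn}(\mathcal E_0)\|\le C_1\sqrt d\tag{20}$$

for an absolute constant $C_1$. By (8), each row and column then contains at most $C_1^2d$ errors, and $m\le C_1^2nd$.

*The quantity $\eta$.* Let $\boldsymbol\delta$ be row $a$ of $\mathbf 1_\Omega-\rho$. Its $N$ entries are independent. Since $\Delta_{ab}^2\le\delta_b+2\rho$,

$$\|\operatorname{diag}(\Delta_{a:})\Pi_2\|^2\le2\rho+g(\boldsymbol\delta),\qquad g(\boldsymbol\delta)=\|\Pi_2\operatorname{diag}(\boldsymbol\delta)\Pi_2\|.$$

Bounding the spectral norm by the matrix Frobenius norm and using (9), we get $\mathbb Eg\le(\rho N\varepsilon^2)^{1/2}=\varepsilon\sqrt d$.

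The function $g$ is convex. It is $\sqrt\varepsilon$-Lipschitz, because $\sum_b(\Pi_2\mathbf x)_b^4\le\varepsilon$ for every unit vector $\mathbf x$. The columns are handled in the same way. By Lemma 4, except with probability $2N^{-3}$,

$$\eta^2\le2\rho+\varepsilon\sqrt d+6\sqrt{\varepsilon\log N}\le\tfrac15+\sqrt c+6c^{1/4}.$$

Together with (20), this proves the first inequality in (16) for small $c$.

*The quantity $\omega(\mathcal K)$.* Condition on $\Omega$. In both models, the entries of $\mathcal K$ are then fixed numbers times independent uniform signs. Put $\nu=\|\mathcal K\|_{\infty,2}$.

By (9), $\mathbb E\|\mathcal K_{a:}\Pi_2\|_2^2\le\nu^2\varepsilon$. As a function of the signs, $\|\mathcal K_{a:}\Pi_2\|_2$ is convex, with Lipschitz constant

$$\|\operatorname{diag}(\mathcal K_{a:})\Pi_2\|\le\min\{\|\mathcal K\|_\infty,\ \nu\sqrt\varepsilon\}.$$

The same holds for columns. So, except with probability $2N^{-3}$,

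$$\omega(\mathcal K)\le\nu\sqrt\varepsilon+6\sqrt{\log N}\,\min\{\|\mathcal K\|_\infty,\ \nu\sqrt\varepsilon\}.\tag{21}$$

*The TNF model.* Here $\mathcal K=\operatorname{sgn}(\mathcal E_0)$, so $\nu\le\|\mathcal K\|\le C_1\sqrt d$. By (21),

$$2\varepsilon\|\mathcal K\|+\sqrt\varepsilon\,\omega(\mathcal K)\le3C_1\varepsilon\sqrt d+6\sqrt{\varepsilon\log N}\le3C_1\sqrt c+6c^{1/4}.$$

Also $\|\mathcal K\|+\|\Delta\|\le2C_1\sqrt d$.

*The TNF+ model.* We have $\mathcal E_0\ne0$ except with probability $e^{-nd}\le N^{-3}$. On $\Omega$, the entries of $\beta|\mathcal E_0|$ lie in $[1/D,D]$, so $\|\mathcal K\|_\infty\le D$. By (12), $\|\mathcal K\|_F\le\sqrt m$. The counts after (20) therefore give $\nu\le C_1\chi_E\sqrt d$.

Given $\Omega$, write $\mathcal K$ as a signed sum of its single-entry tensors. The two variance matrices in Lemma 6 are diagonal, and their entries are the squared row and column norms of $\mathcal K$. So $\|\mathcal K\|\le3\nu\sqrt{\log N}$ except with probability $2N^{-3}$. By (21),

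$$2\varepsilon\|\mathcal K\|+\sqrt\varepsilon\,\omega(\mathcal K)\le13\varepsilon\nu\sqrt{\log N}\le13C_1\sqrt c .$$

Also $\|\mathcal K\|+\|\Delta\|\le4C_1\chi_E\sqrt{d\log N}$.

*Choice of constants.* Take $c_1=1/(8C_1)$. Then take $c\le(c_1/48)^2$ small enough that the estimates above imply (16). The intervals in both theorems are nonempty, and every $\lambda$ in them satisfies (17). The total failure probability is at most $11N^{-3}\le N^{-2}$. Lemmas 7 and 8 complete the proof. ∎
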